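# Staircase Cumulants: A Sharp Converse to Streitberg's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint cumulant vanishes when its arguments split into two independent groups. The converse is false, and it remains false for the Lancaster and Streitberg interactions on which kernel tests of high-order dependence are built. We show that kernelized cumulants with repeated variables restore the converse, and we determine exactly how much repetition is needed. With characteristic kernels, $d$ random variables split into two independent groups if and only if all cumulants vanish whose multiplicities are positive and, after reordering, at most $(1,1,2,\dots,d-1)$. No entry of this staircase can be lowered, and the assumption on the kernels is necessary. For atomless marginals a single cumulant suffices. The proof rests on a non-cancellation theorem for the logarithm of an irreducible multi-affine polynomial, which also yields a dimension-free stability estimate.

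## 1 Introduction

Independent random variables are uncorrelated. The converse fails, but it becomes true once both variables are lifted to reproducing kernel Hilbert spaces (RKHSs) with characteristic kernels. This is the basis of the Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005; Lyons, 2013).

For $d$ variables the role of the covariance is played by the joint cumulant. It vanishes whenever the law is *decomposable*, meaning that the variables split into two independent groups. Here lifting does not restore the converse. For example, let $(X_1,X_2,X_3)$ have density $1+\varepsilon x_1(x_2+x_3)$ with respect to the uniform law on $\{-1,1\}^3$, with $0<\varepsilon<1/2$. This law is indecomposable, yet $\operatorname{cum}(h_1(X_1),h_2(X_2),h_3(X_3))=0$ for all functions $h_1,h_2,h_3$. The dependence appears when a variable is repeated: $\operatorname{cum}(X_1,X_1,X_2,X_3)=-2\varepsilon^2$. We ask whether repetition always works, and how much of it is required.

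**Interaction measures.** Lancaster (1969) introduced a signed measure that vanishes on decomposable laws of three variables, and Streitberg (1990) found the corresponding measure for every $d$. Their kernel embeddings underlie the tests of Sejdinovic et al. (2013) and Liu et al. (2023). Both papers point out that a vanishing interaction does not imply decomposability. Guella (2026) gives counterexamples for every $d\ge3$ and a large family of interactions, and proves the converse for Gaussian laws.

Bonnier et al. (2023) introduced kernelized cumulants $\kappa^{\mathbf i}$, indexed by multiplicities $\mathbf i\in\mathbb N^d$. The embedded Streitberg interaction is the case $\mathbf i=(1,\dots,1)$. Their construction is our starting point.

On the algebraic side, the closest work is by Mitchison (2010). He characterizes factorization of a tensor along a *given* partition by cumulants, and describes how cumulants transform under local linear maps. A given split can likewise be checked with HSIC. Our question concerns the cumulants that involve all variables and refer to no split. To our knowledge it was not known whether even all of them together decide decomposability.

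**Contribution.** Let $\mathbf s=(1,1,2,\dots,d-1)$.

- With characteristic kernels, the cumulants with positive multiplicities below a permutation of $\mathbf s$ characterize decomposability. No assumption is made on the law (Theorem 2).
- The staircase $\mathbf s$ is the unique smallest shape with this property, and the property fails as soon as one kernel is not characteristic. The total degree needed is of order $d^2$ (Theorem 3).
- For atomless marginals, the single cumulant $\kappa^{\mathbf t}$ characterizes decomposability exactly when all $t_j\ge d-1$ (Theorem 4).
- The characterization has a quantitative form whose constants depend on $d$ alone (Theorem 5).

For comparing two laws, or for the independence of two components, the lowest cumulant already suffices when the kernels are characteristic. Decomposability is a property for which the higher kernelized cumulants are both necessary and sufficient.

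**Broader impact & limitations.** The results are theoretical. The optimal shape is found exactly, but the smallest sufficient total degree only within a factor of two. The exponent in Theorem 5 is not explicit, and the cost of the estimators grows quickly with $d$.

**Outline.** Section 2 recalls cumulants. Section 3 states the results and gives estimators, and Section 4 contains examples. The non-cancellation theorem is proved in Appendix A, the main theorems in Appendix B, and the statements on estimators in Appendix C.

## 2 Cumulants and decomposability

**Cumulants.** The joint cumulant of bounded real random variables is
$$\operatorname{cum}(Y_1,\dots,Y_m)=\sum_{\pi\in P(m)}c_\pi\prod_{B\in\pi}\mathbb E\prod_{l\in B}Y_l,\qquad c_\pi=(-1)^{|\pi|-1}(|\pi|-1)!,\tag{1}$$
where $P(m)$ is the set of partitions of $[m]=\{1,\dots,m\}$. We use three classical facts (Leonov and Shiryaev, 1959; McCullagh, 2018).

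- **(C1)** The cumulant is symmetric and multilinear, and $\log\mathbb Ee^{Y}=\sum_{m\ge1}\operatorname{cum}(Y,\dots,Y)/m!$ as a formal series. In particular, (1) is the coefficient of $t_1\cdots t_m$ in $\log\mathbb E\exp\sum_l t_lY_l$.
- **(C2)** It vanishes if its arguments split into two nonempty independent groups. In particular, it vanishes if $m\ge2$ and one argument is constant.
- **(C3)** For $Z=(Z_1,\dots,Z_n)$,
$$\operatorname{cum}(YY',Z)=\operatorname{cum}(Y,Y',Z)+\sum_{I\subseteq[n]}\operatorname{cum}(Y,Z_I)\operatorname{cum}(Y',Z_{I^c}).$$

**Kernelized cumulants.** Throughout, $d\ge2$ and $\mathcal X_1,\dots,\mathcal X_d$ are Polish spaces with at least two points each. Each $k_j$ is a bounded continuous kernel on $\mathcal X_j$ with RKHS $\mathcal H_j$. It is *characteristic* if $\eta\mapsto\int k_j(x,\cdot)\,d\eta(x)$ is injective on probability measures. We let $(X_1,\dots,X_d)\sim\gamma$ and write $\gamma_A$ for the law of $X_A=(X_j)_{j\in A}$.

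For $\mathbf i\in\mathbb N^d$ of degree $\deg(\mathbf i)=\sum_j i_j\ge1$, the kernelized cumulant of Bonnier et al. (2023) is the tensor $\kappa^{\mathbf i}(\gamma)\in\bigotimes_j\mathcal H_j^{\otimes i_j}$ determined by
$$\Big\langle\kappa^{\mathbf i}(\gamma),\bigotimes_{j=1}^d\bigotimes_{l=1}^{i_j}h_{j,l}\Big\rangle=\operatorname{cum}\big(h_{j,l}(X_j):j\in[d],\ l\in[i_j]\big),\qquad h_{j,l}\in\mathcal H_j.\tag{2}$$
The right side makes sense for all bounded measurable $h_{j,l}$. We then call it a *cumulant of type* $\mathbf i$.

**Definition 1 (Decomposability).** A *cut* is a nonempty proper subset $A\subset[d]$. The law $\gamma$ is *decomposable* if $X_A$ and $X_{A^c}$ are independent for some cut $A$.

Write $\mathbb N_+=\{1,2,\dots\}$. The following is immediate from (C2).

**Theorem 1 (Vanishing on decomposable laws; Streitberg, 1990, for $\mathbf i=(1,\dots,1)$).** *If $\gamma$ is decomposable, then $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$.*

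Theorem 3 of Bonnier et al. (2023) states that the vanishing of all these cumulants is equivalent to joint independence. This is correct for $d=2$. For $d\ge3$ it needs a correction, since a decomposable law need not be the product of its one-dimensional marginals. The next section identifies what the vanishing does characterize.

## 3 Staircase cumulants

For integer vectors of equal length, write $\mathbf i\preceq\mathbf t$ if $\mathbf i$ is coordinatewise at most some permutation of $\mathbf t$. Equivalently, the inequality holds after both vectors are sorted.

**Definition 2 (Staircase interaction).** Let $\mathbf s=(1,1,2,\dots,d-1)$ and $\mathcal I_d=\{\mathbf i\in\mathbb N_+^d:\mathbf i\preceq\mathbf s\}$. The *staircase interaction* of $\gamma$ is
$$\Psi_k(\gamma)=\sum_{\mathbf i\in\mathcal I_d}\|\kappa^{\mathbf i}(\gamma)\|^2 .$$

### 3.1 A characterization of decomposability

**Theorem 2 (Converse to Streitberg's theorem).** *Let $k_1,\dots,k_d$ be characteristic. For every probability measure $\gamma$ on $\mathcal X_1\times\dots\times\mathcal X_d$, the following are equivalent.*

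1. *$\gamma$ is decomposable.*
2. *$\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$.*
3. *$\Psi_k(\gamma)=0$.*

The proof replaces the moment generating function by the polynomial $f(z)=\mathbb E\prod_j(1+z_jh_j(X_j))$. If $\gamma$ is indecomposable, then $f$ is irreducible for suitable $h_j$. Each Taylor coefficient of $\log f$ is a sum of terms of both signs, and we must show that those indexed by $\mathcal I_d$ cannot all cancel. We remove one variable at a time and follow the poles of the resulting rational functions. Each removal raises the pole order by at most one, which produces the staircase.

**Theorem 3 (Optimality).** *In parts 1 and 2 the kernels are arbitrary, and the one-dimensional marginals can be prescribed to be any non-Dirac laws.*

1. *If $\mathbf t\in\mathbb N_+^d$ and $\mathbf s\not\preceq\mathbf t$, there is an indecomposable $\gamma$ with $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$ such that $\mathbf i\preceq\mathbf t$.*
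2. *There is an indecomposable $\gamma$ with $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$ of degree less than $\lfloor(d+1)^2/4\rfloor$.*
3. *If some $k_j$ is not characteristic, there is an indecomposable $\gamma$ with $\Psi_k(\gamma)=0$.*

Thus, for characteristic kernels, the cumulants with positive multiplicities $\mathbf i\preceq\mathbf t$ characterize decomposability if and only if $\mathbf s\preceq\mathbf t$. If one truncates by total degree instead, the threshold lies between $\lfloor(d+1)^2/4\rfloor$ and $\deg(\mathbf s)=\binom d2+1$. The Streitberg interaction has degree $d$.

### 3.2 A single cumulant, and stability

When the marginals have no atoms, the vanishing of one cumulant forces the vanishing of those below it.

**Theorem 4 (Atomless marginals).** *Let $k_1,\dots,k_d$ be characteristic, and fix atomless marginals $\gamma_1,\dots,\gamma_d$. Among laws with these marginals:*

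1. *$\gamma$ is decomposable if and only if $\kappa^{\mathbf i}(\gamma)=0$ for every permutation $\mathbf i$ of $\mathbf s$.*
2. *For $\mathbf t\in\mathbb N_+^d$, the single equation $\kappa^{\mathbf t}(\gamma)=0$ characterizes decomposability if and only if $t_j\ge d-1$ for all $j$.*

Next we show that a small staircase interaction forces near independence across some cut. Let $\operatorname{HSIC}_A(\gamma)$ be the squared norm of the embedding of $\gamma-\gamma_A\otimes\gamma_{A^c}$ under the kernel $\bigotimes_j(1+k_j)$.

**Theorem 5 (Dimension-free stability).** *There are constants $C,q>0$, depending only on $d$, with the following property. Let $k_j(x,x)\le1$ for all $j$ and $x$, and put $\ell_j=(1+k_j)^{d-1}$. Then every $\gamma$ satisfies*
$$\Big(\min_{A\text{ cut}}\operatorname{HSIC}_A(\gamma)\Big)^{q}\le C\,\Psi_\ell(\gamma).$$

### 3.3 Finite-sample statistics

Let $\hat\gamma_N$ be the empirical law of $N$ independent draws from $\gamma$. By the kernel trick of Bonnier et al. (2023, Lemma 1), $\Psi_k(\hat\gamma_N)$ is a V-statistic that can be computed from the $d$ Gram matrices.

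**Lemma 1 (Consistency).** *If $k_j(x,x)\le1$ for all $j$ and $x$, then*
$$\mathbb E\big|\Psi_k(\hat\gamma_N)^{1/2}-\Psi_k(\gamma)^{1/2}\big|\le C_dN^{-1/2},$$
*where $C_d$ depends only on $d$.*

With characteristic kernels, the statistic therefore tends to zero in probability exactly on the decomposable laws. For $d=3$ it is the Lancaster statistic of Sejdinovic et al. (2013) plus three terms of the following form.

**Lemma 2 (Estimation for three variables).** *Let $\mathbf K,\mathbf L,\mathbf M$ be the doubly centered Gram matrices of the three components, and let $\circ$ be the entrywise product. Then*
$$\begin{aligned}\|\kappa^{(2,1,1)}(\hat\gamma_N)\|^2={}&\frac1{N^2}\sum_{a,b}K_{ab}^2L_{ab}M_{ab}-\frac2{N^3}\operatorname{Tr}\big[\mathbf K^2\circ(\mathbf{LM})+2(\mathbf{KL})\circ(\mathbf{KM})\big]\\&+\frac1{N^4}\big[\operatorname{Tr}(\mathbf K^2)\operatorname{Tr}(\mathbf{LM})+2\operatorname{Tr}(\mathbf{KL})\operatorname{Tr}(\mathbf{KM})+4\operatorname{Tr}(\mathbf K^2\mathbf{LM})+2\operatorname{Tr}(\mathbf{KLKM})\big].\end{aligned}$$

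## 4 Examples

**Small $d$.** For $d=2$ the staircase is $(1,1)$ and $\Psi_k$ is HSIC. For $d=3$ one adds $\kappa^{(2,1,1)}$, $\kappa^{(1,2,1)}$ and $\kappa^{(1,1,2)}$ to the Lancaster interaction. For $d=4$ the indices are the permutations of $(1,1,1,1)$, $(1,1,1,2)$, $(1,1,1,3)$, $(1,1,2,2)$ and $(1,1,2,3)$.

**Spins.** The linear kernel is characteristic on $\{-1,1\}$. Hence $d$ spins split into two independent groups if and only if their classical cumulants (Ursell functions) with multiplicities in $\mathcal I_d$ vanish.

**Classical versus kernelized cumulants.** As soon as the variables take three values, classical cumulants can fail in every degree. Let $d\ge3$ and $X_j=\xi_j+\xi_{j+1}\in\{0,1,2\}$, where $\xi_1,\dots,\xi_{d+1}$ are independent fair bits. Neighbors are correlated, so the law is indecomposable. No $\xi_l$ occurs in both $X_1$ and $X_3$, so by multilinearity and (C2) every classical cumulant with positive multiplicities vanishes. Thus point-separating kernels, which suffice in Bonnier et al. (2023) to characterize laws, do not suffice here even with all degrees. With Gaussian kernels the same law has $\Psi_k(\gamma)>0$.

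## 5 Conclusion

The cumulants that involve all variables vanish on decomposable laws. With characteristic kernels they vanish simultaneously on no other law, and the multiplicities needed to see this form exactly the staircase $(1,1,2,\dots,d-1)$. The exact threshold in total degree and the best exponent in Theorem 5 remain open.

## A Logarithms of multi-affine polynomials

A polynomial is *multi-affine* if it has degree at most one in each variable. We write $[z^{\mathbf i}]F$ for a Taylor coefficient of $F$ at the origin, and $z^E=\prod_{j\in E}z_j$. This appendix proves the following result.

**Proposition 1 (Non-cancellation).** *Let $f\in\mathbb C[z_1,\dots,z_d]$ be multi-affine, with $f(0)=1$ and $[z_j]f\ne0$ for all $j$. If $f$ is irreducible, then $[z^{\mathbf i}]\log f\ne0$ for some $\mathbf i\in\mathcal I_d$.*

### A.1 Connected sets

For $A\subseteq[d]$, let $f_A$ be obtained from $f$ by setting $z_j=0$ for $j\notin A$. It has degree exactly one in each $z_j$ with $j\in A$.

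Call a nonempty set $E\subseteq[d]$ an *edge* if $e_E:=[z^E]\log f\ne0$. The *components* of a nonempty set $A$ are the connected components of the hypergraph on $A$ formed by the edges contained in $A$. The set $A$ is *connected* if it has one component. The next lemma is standard; compare Mitchison (2010, Theorem III.1).

**Lemma 3.** *If $A$ has components $A_1,\dots,A_p$, then $f_A=\prod_\alpha f_{A_\alpha}$. Moreover, $f_A$ is irreducible if and only if $A$ is connected.*

*Proof.* Modulo $(z_1^2,\dots,z_d^2)$ we have $f_A\equiv\exp\sum_{E\subseteq A}e_Ez^E$, and likewise for each $A_\alpha$. Every edge in $A$ lies in one component, so $f_A\equiv\prod_\alpha f_{A_\alpha}$. Both sides are multi-affine, hence equal. In particular, $f_A$ is reducible when $p\ge2$.

Conversely, let $f_A=gg'$ with nonconstant factors, normalized by $g(0)=g'(0)=1$. Degrees in each variable add, so the variables of $g$ and those of $g'$ partition $A$. Since $\log f_A=\log g+\log g'$, no edge in $A$ meets both parts. ∎

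**Lemma 4 (Choice of a variable).** *If $B$ is connected and $|B|\ge2$, there are $j\in B$ and an edge $E$ with $j\in E\subseteq B$ such that $E$ meets every component of $B\setminus\{j\}$.*

*Proof.* Singletons are connected, so $B$ has a maximal proper connected subset $A$. Some edge $E\subseteq B$ meets both $A$ and $B\setminus A$. Then $A\cup E$ is connected, and maximality gives $B\setminus A\subseteq E$. Take any $j\in B\setminus A$. One component of $B\setminus\{j\}$ contains $A$, and so meets $E$. The others lie in $B\setminus A\subseteq E$. ∎

### A.2 Pole orders

For connected $A$ and $m\ge0$, define
$$R_A^m=\{Q/f_A^m:\ Q\in\mathbb C[z_A],\ \deg_{z_j}Q\le m\text{ for all }j\in A\},\qquad R_A=\bigcup_mR_A^m.$$
These spaces are finite-dimensional and increasing in $m$, with $R_A^0=\mathbb C$ and $R_A^mR_A^{m'}\subseteq R_A^{m+m'}$. Put $R_A^{-1}=0$. Since $f_A$ has degree exactly one in each of its variables, an element $Q/f_A^m$ of $R_A^m$ satisfies
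$$Q/f_A^m\in R_A^{m-1}\iff f_A\text{ divides }Q.\tag{3}$$
Build a basis of $R_A$ by starting from $1$ and successively extending a basis of $R_A^{m-1}$ to one of $R_A^m$. The elements added at stage $m$ are said to have *order* $m$, and $1$ has order $0$.

Now let $A_1,\dots,A_p$ be disjoint connected sets. We regard $R=\bigotimes_\alpha R_{A_\alpha}$ as an algebra of rational functions, and put $R^{\mathbf a}=\bigotimes_\alpha R_{A_\alpha}^{a_\alpha}$ for $\mathbf a\in\mathbb N^p$. Products of basis elements form a basis of $R$, and each has an order vector in $\mathbb N^p$.

For nonzero $G\in R$, let $\nu(G)$ be the lexicographically largest order vector occurring in the expansion of $G$. Put $\nu(0)=-\infty$. Inequalities and maxima involving $\nu$ refer to the lexicographic order. Clearly $\nu(G+H)\le\max(\nu(G),\nu(H))$, with equality if $\nu(G)\ne\nu(H)$.

**Lemma 5.** *For nonzero $G,H\in R$, we have $\nu(GH)=\nu(G)+\nu(H)$.*

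*Proof.* Let $\mathbf a=\nu(G)$ and $\mathbf b=\nu(H)$, and let $G_0,H_0$ be the parts of $G,H$ of these orders. A product of basis elements of orders $\mathbf a',\mathbf b'$ lies in $R^{\mathbf a'+\mathbf b'}$. Hence $\nu(GH)\le\mathbf a+\mathbf b$, and only $G_0H_0$ can contribute to order $\mathbf a+\mathbf b$.

The ring $D=\bigotimes_\alpha\mathbb C[z_{A_\alpha}]/(f_{A_\alpha})$ is the coordinate ring of a product of irreducible affine varieties, so it is an integral domain (Hartshorne, 1977, Exercise I.3.15). For $G'\in R^{\mathbf c}$, let $\sigma_{\mathbf c}(G')\in D$ be the class of the polynomial $G'\prod_\alpha f_{A_\alpha}^{c_\alpha}$. By (3), $\sigma_{\mathbf c}$ sends the basis elements of order $\mathbf c$ to linearly independent elements, and sends the other basis elements of $R^{\mathbf c}$ to zero. Therefore
$$\sigma_{\mathbf a+\mathbf b}(G_0H_0)=\sigma_{\mathbf a}(G_0)\,\sigma_{\mathbf b}(H_0)\ne0,$$
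and $G_0H_0$ has a nonzero part of order $\mathbf a+\mathbf b$. ∎

### A.3 Removing one variable

Let $B$ be connected with $|B|\ge2$, and take $j$ and $E$ from Lemma 4. Form $R$ and $\nu$ from the components $A_1,\dots,A_p$ of $B\setminus\{j\}$. Write $w=z_j$, and let $\mathbf 1$ denote an all-ones vector. By Lemma 3,
$$f_B=f_{B\setminus\{j\}}\,(1+wr),\qquad r=\frac{\partial_wf_B}{\prod_\alpha f_{A_\alpha}}\in R^{\mathbf 1}.$$
The function $r$ is the coefficient of $w$ in $\log f_B$. Its Taylor series therefore contains the monomial $z^{E\setminus\{j\}}$, which involves every $A_\alpha$. A basis element whose order has a zero in position $\alpha$ does not depend on $z_{A_\alpha}$, so it contributes nothing to this monomial. Hence
$$\nu(r)=\mathbf 1.\tag{4}$$

**Lemma 6 (One step of the staircase).** *Let $F\in R_B^m$ be nonconstant, and expand $F=\sum_{i\ge0}F_iw^i$. Then all $F_i$ lie in $R$. For some $i$ with $F_i\ne0$, the vector $(i,\nu(F_i))$ has all its entries in $\{1,\dots,m+1\}$, and at least one entry is at most $m$.*

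*Proof.* Subtracting a constant changes only $F_0$, so we may assume $F(0)=0$. By the definition of $R_B^m$,
$$(1+wr)^mF=\sum_{l\ge0}M_lw^l,\qquad M_l\in R^{m\mathbf 1},\qquad M_l=0\text{ for }l>m.$$
In particular,
$$M_l\ne0\implies(l,\nu(M_l))\in\{0,\dots,m\}^{p+1}.\tag{5}$$
Comparing coefficients of $w$ gives
$$F_i=\sum_{l\le i}\binom{-m}{i-l}r^{i-l}M_l,\qquad M_l=\sum_{i\le l}\binom m{l-i}r^{l-i}F_i.\tag{6}$$
The first identity shows that $F_i\in R$.

Let $\omega\in\mathbb Z^p$ be the maximum of $\nu(M_l)-l\mathbf 1$ over all $l$ with $M_l\ne0$, and let $l_0$ be the smallest index attaining it. By (4), Lemma 5 and the first identity in (6),
$$\nu(F_i)\le\omega+i\mathbf 1\quad\text{for all }i.\tag{7}$$
The inequality is strict for $i<l_0$ and is an equality for $i=l_0$.

Put $\mathbf v=(l_0,\omega+l_0\mathbf 1)$. By (5), $\mathbf v\in\{0,\dots,m\}^{p+1}$. If $\mathbf v$ has no zero entry, then $i=l_0$ proves the lemma.

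Suppose now that $\mathbf v$ has a zero entry. We have $\mathbf v\ne0$, since otherwise $F_0$ would be a nonzero constant, contrary to $F(0)=0$. Let $v_{\max}$ be the largest entry of $\mathbf v$ and put $n=m+1-v_{\max}$. Then $1\le n\le m$.

We claim that equality holds in (7) for some $i=l_0+n'$ with $1\le n'\le n$. If not, consider the second identity in (6) with $l=l_0+n$. The term $i=l_0$ has coefficient $\binom mn\ne0$, and its value of $\nu$ is $\omega+l\mathbf 1$. Every other term has a strictly smaller value. So $M_l\ne0$ and $(l,\nu(M_l))=\mathbf v+n\mathbf 1$. This vector has an entry equal to $m+1$, which contradicts (5).

For the index $i$ given by the claim, $(i,\nu(F_i))=\mathbf v+n'\mathbf 1$. Its entries lie in $\{1,\dots,m+1\}$, and the smallest is $n'\le m$. ∎

### A.4 The induction

For connected $A$ and $a\ge1$, put
$$\Lambda(A,a)=\{\mathbf i\in\mathbb N_+^A:\ \mathbf i\preceq(a,a+1,\dots,a+|A|-1)\}.$$
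Call $A$ *good* if, for every $a\ge1$, every nonconstant element of $R_A^a$ has a nonzero Taylor coefficient at some index in $\Lambda(A,a)$.

**Lemma 7.** *Let $A_1,\dots,A_p$ be disjoint good sets, and let $G\in R$ satisfy $\nu(G)=\mathbf a\in\mathbb N_+^p$. Then $G$ has a nonzero Taylor coefficient at some index in $\prod_\alpha\Lambda(A_\alpha,a_\alpha)$.*

*Proof.* Let $b_1\cdots b_p$ be a basis element of order $\mathbf a$ that occurs in $G$. On the finite-dimensional space $R_{A_\alpha}^{a_\alpha}$, the coefficient functionals indexed by $\Lambda(A_\alpha,a_\alpha)$ have the constants as their common kernel. They therefore span all functionals on this space that vanish on constants. Since $a_\alpha\ge1$, some linear combination $\lambda_\alpha$ of them equals $1$ on $b_\alpha$ and $0$ on every other basis element of order at most $a_\alpha$.

Apply $\lambda=\bigotimes_\alpha\lambda_\alpha$ to $G$. Suppose that $\lambda$ is nonzero on a basis element $b_1'\cdots b_p'$ occurring in $G$. Then each $b_\alpha'$ either equals $b_\alpha$ or has order greater than $a_\alpha$. If the second case occurred for some $\alpha$, the order vector would exceed $\nu(G)$. So only $b_1\cdots b_p$ contributes, and $\lambda(G)\ne0$. Finally, $\lambda(G)$ is a linear combination of the Taylor coefficients in the statement. ∎

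**Lemma 8.** *Every connected set $B$ is good.*

*Proof.* We use induction on $|B|$. Let $F\in R_B^m$ be nonconstant.

If $|B|=1$, then $F-F(0)=Q/f_B^m$, where $Q$ is a nonzero polynomial in one variable of degree at most $m$ with $Q(0)=0$. So $F-F(0)$ vanishes at the origin to an order between $1$ and $m$, as required.

If $|B|\ge2$, take $i$ from Lemma 6 and put $\mathbf a=\nu(F_i)$. The components $A_\alpha$ are good by induction. By Lemma 7 applied to $F_i$, the function $F$ has a nonzero coefficient at an index $(i,\mathbf i^1,\dots,\mathbf i^p)$ with $\mathbf i^\alpha\in\Lambda(A_\alpha,a_\alpha)$.

This index consists of $p+1$ blocks. After sorting, each block is bounded by a run of consecutive integers, and the runs start at $i,a_1,\dots,a_p$. All these starting values are at most $m+1$, and one is at most $m$. List that block first and compare with $(m,m+1,\dots,m+|B|-1)$. The first block is matched with a run starting at $m$, and each later block with a run starting at $m+1$ or higher. Hence the index lies in $\Lambda(B,m)$. ∎

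*Proof of Proposition 1.* By Lemma 3, $B=[d]$ is connected. Take $j$, $r$ and $A_1,\dots,A_p$ as in Section A.3. By (4) and Lemmas 7 and 8, $r$ has a nonzero coefficient at some $\mathbf i'\in\prod_\alpha\Lambda(A_\alpha,1)$. Listing the blocks one after another shows that $\mathbf i'\preceq(1,2,\dots,d-1)$. Since $r$ is the coefficient of $z_j$ in $\log f$, the index with $i_j=1$ and remaining entries $\mathbf i'$ lies in $\mathcal I_d$ and carries a nonzero coefficient of $\log f$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 2

The first lemma uses the usual argument for HSIC (compare Lyons, 2013), one entry of the cumulant at a time.

**Lemma 9.** *Let the kernels be characteristic and $\mathbf i\in\mathbb N_+^d$. If $\kappa^{\mathbf i}(\gamma)=0$, then all cumulants of type $\mathbf i$ vanish.*

*Proof.* Fix all functions on the right side of (2) except one, say $h$ on $\mathcal X_j$. By (1) the cumulant equals $\int h\,d\rho$ for a finite signed measure $\rho$, and $\rho(\mathcal X_j)=0$ by (C2). If the integral vanishes for all $h\in\mathcal H_j$, then the positive and negative parts of $\rho$ have equal mass and equal embeddings. Since $k_j$ is characteristic, $\rho=0$. We may thus replace the functions in (2), one after another, by arbitrary bounded measurable functions. ∎

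The second lemma is the classical passage from cumulants to factorial cumulants.

**Lemma 10.** *Let $h_1,\dots,h_d$ be bounded and measurable, and put*
$$f(z)=\mathbb E\prod_{j=1}^d\big(1+z_jh_j(X_j)\big).\tag{8}$$
*For $\mathbf i\in\mathcal I_d$, the number $[z^{\mathbf i}]\log f$ is a linear combination of cumulants with types in $\mathcal I_d$. The weights depend only on $\mathbf i$, and the arguments are powers $h_j(X_j)^n$ with $1\le n\le d-1$.*

*Proof.* Apply (C1) to $Y=\sum_j\sum_{n\ge1}(-1)^{n-1}z_j^nh_j(X_j)^n/n$, for which $\mathbb Ee^Y=f$, and expand by multilinearity. In a term that contributes to $z^{\mathbf i}$, the exponents of the arguments involving $X_j$ sum to $i_j$. So there are between $1$ and $i_j$ such arguments, and each exponent is at most $i_j\le d-1$. ∎

*Proof of Theorem 2.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. For $3\Rightarrow1$, suppose that $\gamma$ is indecomposable. For a cut $A$, put
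$$\Delta_A(h)=\mathbb E\prod_{j\in[d]}h_j(X_j)-\mathbb E\prod_{j\in A}h_j(X_j)\;\mathbb E\prod_{j\notin A}h_j(X_j).$$
Probability measures on a product space are determined by their values on rectangles. Hence there is a tuple $g^A=(g_1^A,\dots,g_d^A)$ of indicator functions with $\Delta_A(g^A)\ne0$. Set
$$h_j=2+\sum_{A\text{ cut}}t_{j,A}\,g_j^A,\qquad|t_{j,A}|\le2^{-d},\tag{9}$$
so that $1\le h_j\le3$. Each $\Delta_A(h)$ is a polynomial in $t$ whose coefficient at $\prod_jt_{j,A}$ is $\Delta_A(g^A)$. We can therefore choose $t$ such that $\prod_A\Delta_A(h)\ne0$.

The polynomial $f$ in (8) has positive coefficients and $f(0)=1$. If it were reducible, Lemma 3 would give $f=f_Af_{A^c}$ for some cut. Comparing coefficients of $z_1\cdots z_d$ would then give $\Delta_A(h)=0$. So $f$ is irreducible.

By Proposition 1 and Lemma 10, some cumulant with type in $\mathcal I_d$ is nonzero. By Lemma 9, $\Psi_k(\gamma)>0$. ∎

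### B.2 Proof of Theorem 3

Fix non-Dirac marginals $\gamma_j$. Choose bounded measurable $\varphi_j$ with $\int\varphi_j\,d\gamma_j=0$ and $\int\varphi_j^2\,d\gamma_j>0$. For a cut $K$ and small $\varepsilon>0$, define
$$d\gamma=\Big(1+\varepsilon\prod_{j\in K}\varphi_j(x_j)\sum_{l\notin K}\varphi_l(x_l)\Big)\,d\gamma_1\cdots d\gamma_d.\tag{10}$$
This is a probability measure with marginals $\gamma_j$. For uniform signs and $|K|=1$ it is the example of Guella (2026, Lemma 3.7).

**Lemma 11.** *Let $b=d-|K|$. The law (10) is indecomposable. If $\mathbf i\in\mathbb N_+^d$ and $i_j<b$ for some $j\in K$, then $\kappa^{\mathbf i}(\gamma)=0$. If $\varphi_j$ is orthogonal to $\mathcal H_j$ in $L^2(\gamma_j)$, the condition $i_j<2b$ suffices.*

*Proof.* Put $\theta_j=\sum_lt_{j,l}h_{j,l}$ and $y_j=\int\varphi_je^{\theta_j}d\gamma_j\big/\int e^{\theta_j}d\gamma_j$. Then $y_j$ is a power series in $(t_{j,l})_l$ without constant term, and
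$$\log\mathbb Ee^{\sum_j\theta_j(X_j)}=\sum_j\log\int e^{\theta_j}d\gamma_j+\sum_{n\ge1}\frac{(-1)^{n-1}\varepsilon^n}{n}\prod_{j\in K}y_j^n\Big(\sum_{l\notin K}y_l\Big)^n.\tag{11}$$
By (C1), the cumulant (2) is the coefficient of $\prod_{j,l}t_{j,l}$. This monomial involves every $j$, so it can only arise in the second sum, from terms with $n\ge b$. For $j\in K$, such terms have order at least $b$ in $(t_{j,l})_l$. Under the orthogonality assumption $y_j$ has no linear term, so the order is at least $2b$. This proves both vanishing statements.

Now fix $l\notin K$. In (11), take $\theta_j=t_j\varphi_j$ for $j\in K\cup\{l\}$ and $\theta_j=0$ otherwise. This gives
$$\operatorname{cum}\big(\varphi_j(X_j):j\in K\cup\{l\}\big)=\varepsilon\prod_{j\in K\cup\{l\}}\int\varphi_j^2\,d\gamma_j\ne0.$$
By (C2), a split into independent groups must keep each set $K\cup\{l\}$ on one side. These sets all contain $K$ and they cover $[d]$, so no such split exists. ∎

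*Proof of Theorem 3.* (1) Sort $\mathbf t$ increasingly. Since $\mathbf s\not\preceq\mathbf t$, we have $t_{b+1}<b$ for some $b\in\{2,\dots,d-1\}$. Use (10) with $|K|=d-b$. Every $\mathbf i\preceq\mathbf t$ has at least $b+1$ entries smaller than $b$. One of them is indexed by $K$, and Lemma 11 applies.

(2) By Lemma 11, a nonzero $\kappa^{\mathbf i}(\gamma)$ with $\mathbf i\in\mathbb N_+^d$ has degree at least $b(d-b)+b$. For $b=\lfloor(d+1)/2\rfloor$ this equals $\lfloor(d+1)^2/4\rfloor$.

(3) Let $\eta\ne\eta'$ be probability measures with the same embedding under $k_j$. Take $\gamma_j=(\eta+\eta')/2$ and $\varphi_j=d(\eta-\eta')/d\gamma_j$. This function is bounded, centered, nonzero and orthogonal to $\mathcal H_j$. Use (10) with $K=\{j\}$ and any non-Dirac marginals for the other components. Every $\mathbf i\in\mathcal I_d$ has $i_j\le d-1<2b$, so $\Psi_k(\gamma)=0$. ∎

### B.3 Proof of Theorem 4

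Let $\mathbf i\in\mathbb N_+^d$, and let $\mathbf e_j$ be the $j$-th unit vector. We first show that if all cumulants of type $\mathbf i+\mathbf e_j$ vanish, then so do all cumulants of type $\mathbf i$.

Write a cumulant of type $\mathbf i$ as $\operatorname{cum}(h(X_j),Z)$. Given $\varepsilon>0$, partition $\mathcal X_j$ into finitely many Borel sets $V$ with $\gamma_j(V)\le\varepsilon$, which is possible because $\gamma_j$ is atomless. Apply (C3) with $Y=(h1_V)(X_j)$ and $Y'=1_V(X_j)$, noting that $YY'=Y$.

The term $\operatorname{cum}(Y,Y',Z)$ has type $\mathbf i+\mathbf e_j$, so it vanishes. By (1), both $\operatorname{cum}(Y,Z_I)$ and $\operatorname{cum}(Y',Z_{I^c})$ are $O(\gamma_j(V))$, with constants independent of $V$. Summing over $V$ gives
$$|\operatorname{cum}(h(X_j),Z)|\le C\sum_V\gamma_j(V)^2\le C\varepsilon.$$
Since $\varepsilon$ is arbitrary, the cumulant vanishes.

Together with Lemma 9, this shows that $\kappa^{\mathbf t}(\gamma)=0$ implies $\kappa^{\mathbf i}(\gamma)=0$ for all $\mathbf i\in\mathbb N_+^d$ with $\mathbf i\le\mathbf t$ coordinatewise. Part 1 and the sufficiency in part 2 now follow from Theorem 2. If $t_j<d-1$ for some $j$, Lemma 11 with $K=\{j\}$ gives an indecomposable law with the prescribed marginals and $\kappa^{\mathbf t}(\gamma)=0$. ∎

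### B.4 Proof of Theorem 5

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $v$ vanishes wherever $u$ does, then $|v|^{q_0}\le C|u|$ on that set for some $q_0,C>0$. Below, $c,C>0$ denote constants that depend only on $d$.

Let $\delta=\min_A\operatorname{HSIC}_A(\gamma)$, and let $\mathcal G_j$ be the RKHS of $1+k_j$. Its feature vectors $\phi_j(x)$ have norm at most $\sqrt2$. The constant function $1$ belongs to $\mathcal G_j$ and has norm at most $1$.

*Step 1: choice of test functions.* We have
$$\operatorname{HSIC}_A(\gamma)=\int\Delta_A\big(\phi_1(x_1),\dots,\phi_d(x_d)\big)\,d(\gamma-\gamma_A\otimes\gamma_{A^c})(x).$$
The signed measure has total variation at most $2$. Rescaling the feature vectors at a suitable point gives a tuple $g^A$ with $\|g_j^A\|_{\mathcal G_j}\le1/2$ and $|\Delta_A(g^A)|\ge c\delta$. Define $h_j$ by (9) with these tuples. Then $1\le h_j\le3$ and $\|h_j\|_{\mathcal G_j}\le3$.

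Each $\Delta_A(h)$ is a polynomial in $t$ of degree at most $d$, with a coefficient of modulus at least $c\delta$. For such polynomials $p_A$, the maximum of $|\prod_Ap_A|$ over the cube in (9) is a continuous function of the coefficients. It is homogeneous in each $p_A$, and positive when all $p_A$ are nonzero. By compactness of the unit spheres of the coefficient spaces, some $t$ satisfies
$$\prod_A|\Delta_A(h)|\ge c\,\delta^{2^d-2}.\tag{12}$$

*Step 2: a finite-dimensional inequality.* Consider the compact set of real multi-affine polynomials with constant term $1$ and all other coefficients in $[1,3^d]$. On it, define
$$u(f)=\sum_{\mathbf i\in\mathcal I_d}\big([z^{\mathbf i}]\log f\big)^2,\qquad v(f)=\prod_{A\text{ cut}}\big([z_1\cdots z_d]f-[z^A]f\cdot[z^{A^c}]f\big).$$
Both are polynomials in the coefficients of $f$. If $u(f)=0$, then $f$ is reducible by Proposition 1, and so $v(f)=0$. Hence $|v|^{q_0}\le Cu$, where $q_0$ depends only on $d$.

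*Step 3: return to the RKHS.* The polynomial (8) belongs to this compact set, and $v(f)=\prod_A\Delta_A(h)$. A product of $d-1$ functions in $\mathcal G_j$ lies in the RKHS of $\ell_j$, with norm at most the product of their norms. Padding with the constant $1$ shows that $h_j^n$ has norm at most $3^{d-1}$ in this space for $1\le n\le d-1$.

Lemma 10, equation (2) and the Cauchy-Schwarz inequality now give $u(f)\le C\,\Psi_\ell(\gamma)$. Combining this with (12) and Step 2 proves the theorem with $q=(2^d-2)q_0$. ∎

## C Kernel trick computations

*Proof of Lemma 1.* By (1) and (2), $\kappa^{\mathbf i}(\gamma)$ is a sum over partitions $\pi$ of $c_\pi$ times a tensor product of $|\pi|$ moment tensors, up to a reordering of factors. Each moment tensor is the mean of a Hilbert space valued variable of norm at most $1$. Its empirical version has norm at most $1$ and expected error at most $N^{-1/2}$. Replacing one factor at a time gives
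$$\mathbb E\|\kappa^{\mathbf i}(\hat\gamma_N)-\kappa^{\mathbf i}(\gamma)\|\le N^{-1/2}\sum_{\pi\in P(\deg(\mathbf i))}|\pi|!.$$
Sum over $\mathbf i\in\mathcal I_d$ and use the triangle inequality. ∎

*Proof of Lemma 2.* Let $\phi_a,\psi_a,\chi_a$ be the empirically centered features of the three components of observation $a$. By (C2), centering does not change the cumulant. It removes all partitions with a singleton block from (1). So $\kappa^{(2,1,1)}(\hat\gamma_N)=T_0-T_1-T_2-T_3$, where
$$\begin{aligned}T_0&=\frac1N\sum_a\phi_a\otimes\phi_a\otimes\psi_a\otimes\chi_a,&T_1&=\frac1{N^2}\sum_{a,b}\phi_a\otimes\phi_a\otimes\psi_b\otimes\chi_b,\\T_2&=\frac1{N^2}\sum_{a,b}\phi_a\otimes\phi_b\otimes\psi_a\otimes\chi_b,&T_3&=\frac1{N^2}\sum_{a,b}\phi_a\otimes\phi_b\otimes\psi_b\otimes\chi_a.\end{aligned}$$
Their inner products are
$$\begin{aligned}
N^2\|T_0\|^2&=\textstyle\sum_{a,b}K_{ab}^2L_{ab}M_{ab},\\
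N^3\langle T_0,T_1\rangle&=\operatorname{Tr}[\mathbf K^2\circ(\mathbf{LM})],\\
N^3\langle T_0,T_2\rangle=N^3\langle T_0,T_3\rangle&=\operatorname{Tr}[(\mathbf{KL})\circ(\mathbf{KM})],\\
N^4\|T_1\|^2&=\operatorname{Tr}(\mathbf K^2)\operatorname{Tr}(\mathbf{LM}),\\
N^4\|T_2\|^2=N^4\|T_3\|^2&=\operatorname{Tr}(\mathbf{KL})\operatorname{Tr}(\mathbf{KM}),\\
N^4\langle T_1,T_2\rangle=N^4\langle T_1,T_3\rangle&=\operatorname{Tr}(\mathbf K^2\mathbf{LM}),\\
N^4\langle T_2,T_3\rangle&=\operatorname{Tr}(\mathbf{KLKM}).
\end{aligned}$$
Expanding $\|T_0-T_1-T_2-T_3\|^2$ gives the formula. ∎
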